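# Damped Greedy Sampling (DGS) Method for High Dimensional Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the matrix $P$ of a quadratic program does not fit in main memory, the cost of a solution method is the number of row blocks it fetches. The best known bound for single coordinate descent is $\sum_i\sqrt{P_{ii}/\lambda_{\min}}$ rows per digit of accuracy. We show that, up to one logarithmic factor, the diagonal entries can be replaced by the eigenvalues. The new sum is never larger and can be smaller by a factor of order $\sqrt n$. Our method picks blocks by a randomized greedy rule and damps its momentum on logarithmically many time scales. It works with any fixed row partition, needs no preprocessing, and stores $O(\log n)$ vectors. Keeping a few rows in memory removes the top eigenvalues from the bound, which then also improves on volume sampling and its accelerated relatives. A Kaczmarz variant solves least squares problems with $N$ rows using $\tilde O(N+\|A\|_*/\sigma_{\min})$ row operations, where $\|A\|_*$ is the nuclear norm.

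## 1. Introduction

Kernel methods and large regression models lead to unconstrained quadratic programs (UQPs) whose matrices have to stay in secondary storage. Thoppe, Borkar and Garg (2014) call a method *high dimensional compliant* (HDC) if it holds only a small part of the matrix at a time, has subquadratic iteration cost, and fetches data from a fixed partition. They ask which block coordinate descent (BCD) method and which block Kaczmarz (BK) method is best. For the first question they propose greedy BCD (GBCD). It rests on the observation that the block fetched for an update also suffices to update the whole gradient.

Acceleration has since improved their rate. However, the accelerated bounds depend on the diagonal blocks of the matrix, which can hide a rapid decay of its eigenvalues. In this paper we use the maintained gradient to obtain, in arbitrary coordinates, essentially the bound that accelerated coordinate descent has in the eigenbasis.

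### 1.1. Preliminaries

The problem is
$$
\min_{x\in\mathbb R^n} f(x)=\tfrac12x^tPx-x^tq ,
$$
where $P$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Its solution is $x_{\rm opt}=P^{-1}q$. With $\|x\|_P^2=x^tPx$, we have $f(x)-f(x_{\rm opt})=\frac12\|x-x_{\rm opt}\|_P^2$. Given a starting point $x_0$ and $\epsilon\in(0,1)$, we call $x$ *$\epsilon$-close* if $\|x-x_{\rm opt}\|_P\le\epsilon\|x_0-x_{\rm opt}\|_P$. We assume exact arithmetic and a known lower bound $\mu\in(0,\lambda_n]$. Unmarked norms are Euclidean or spectral.

Let $\Pi$ be any partition of $\{1,\dots,n\}$ into $m$ blocks of size at most $d$. For $\pi\in\Pi$, let $P_\pi$ and $\mathbb I_\pi$ be the corresponding rows of $P$ and of the identity $\mathbb I$, and let $P_{\pi\pi}$ be the diagonal block. A *read* fetches one $P_\pi$, and a *pass* is $m$ reads. Our bounds involve
$$
\tau(P):=\sum_{\pi\in\Pi}\big\|(P^{1/2})_{\pi\pi}\big\| .
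$$
For single rows, $\tau(P)=\sum_j\sqrt{\lambda_j}$. The matrix $P^{1/2}$ is never formed.

### 1.2. Contributions and Outline

The main result, Theorem 1, is that the DGS method finds an $\epsilon$-close solution, in mean square, with
$$
O\!\left(\frac{\tau(P)}{\sqrt\mu}\,\log(2m)\,\log\frac2\epsilon\right)\tag{1}
$$
reads. Each read comes with $O(nd)$ arithmetic operations. Nothing is assumed about the eigenvectors or the partition.

Section 2 compares (1) with earlier bounds. Section 3 introduces the selection rule, Section 4 states the method, and Section 5 proves (1). Section 6 removes the largest eigenvalues from the bound. Section 7 treats least squares problems through a Kaczmarz variant. Section 8 concludes.

## 2. Survey of Existing Methods and Research Gaps

### 2.1. Classical Iterative Methods

Conjugate gradient needs $O(k+\sqrt{\lambda_{k+1}/\lambda_n}\log(2/\epsilon))$ passes, for every $k$ (Axelsson and Lindskog 1986). The square root dependence on the condition number is optimal for methods that use only matrix-vector products, including randomized ones (Dereziński, Epperly and Meyer 2026).

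### 2.2. BCD and BK Methods

GBCD needs $O(m/\lambda_{\min}(PB^{-1}))$ reads per digit, where $B$ is the block diagonal part of $P$. Accelerated BCD began with Nesterov (2012) and Lee and Sidford (2013). Its best bound is $\sum_\pi\|P_{\pi\pi}\|^{1/2}/\sqrt{\lambda_n}$ reads per digit (Allen-Zhu et al. 2016, Nesterov and Stich 2017). Lu, Freund and Mirrokni (2018) combine acceleration with greedy steps. For least squares with $A\in\mathbb R^{N\times n}$, Agarwal et al. (2020) obtain $\tilde O(N+\sqrt n\,\|A\|_F/\sigma_{\min})$ row operations.

### 2.3. Methods That Exploit the Spectrum

Volume sampling draws a new set of rows in every iteration and is insensitive to the top eigenvalues (Rodomanov and Kropotov 2020, Mutný et al. 2020). Dereziński et al. (2025) obtain an accelerated rate of this kind after a randomized Hadamard transform of the matrix. Neither approach respects a fixed partition.

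Dereziński and Sidford (2026) use recursive preconditioning to solve dense systems in time governed by a power mean of the spectrum. With unrestricted memory, their method can be faster than ours on dense matrices. It stores large sketches, however, and its running time includes an $n^2$ term even for sparse input.

Yue et al. (2023) state a bound with the same sum $\sum_j\sqrt{\lambda_j/\lambda_n}$ for a zeroth order method with Gaussian directions. Each of its queries evaluates $f$ at a dense point, which costs a whole pass here. We do not use their analysis.

### 2.4. Research Gaps

To our knowledge, no earlier method attains this sum as a number of rows read with nearly linear memory. Table 1 shows the difference. In its example, DGS needs $O(\log^2 n)$ passes per digit. The bounds for conjugate gradient and accelerated coordinate descent are of order $\sqrt n$ passes.

**Table 1.** Upper bounds on rows read, without logarithmic factors. The example has constant diagonal and $\lambda_j=(n/j)^2$.

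| Method | Rows read | Example |
|---|---|---|
| Conjugate gradient | $n\min_k\big(k+\sqrt{\lambda_{k+1}/\lambda_n}\big)$ | $n^{3/2}$ |
| GBCD, $d=1$ | $n/\lambda_{\min}(PB^{-1})$ | $n^2$ |
| Accelerated coordinate descent | $\sum_i\sqrt{P_{ii}/\lambda_n}$ | $n^{3/2}$ |
| Volume sampling, $O(k)$ rows per step | $\sum_{j>k}\lambda_j/\lambda_n$ | $n^2/k$ |
| Accelerated blocks of size $\tilde O(k)$ | $\big(n\sum_{j>k}\lambda_j/\lambda_n\big)^{1/2}$ | $n^{3/2}/\sqrt k$ |
| **DGS**, $d=1$ | $\sum_j\sqrt{\lambda_j/\lambda_n}$ | $n$ |
| **DGS**, $\tilde O(k)$ rows kept in memory | $\sum_{j>k}\sqrt{\lambda_j/\lambda_n}$ | $n$ |

## 3. Can Coordinates Do as Well as Eigenvectors?

We first relate $\tau(P)$ to familiar quantities.

**Lemma 1.** *For every partition,*
$$
\max\{\sqrt{\lambda_1},\,m\sqrt{\lambda_n}\}\le\tau(P)\le\min\Big\{\sum_{\pi}\|P_{\pi\pi}\|^{1/2},\ \sum_{j=1}^m\sqrt{\lambda_j}\Big\}.
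$$

*Proof.* Put $R=P^{1/2}$. A unit vector $x$ satisfies $\|x\|_R\le\sum_\pi\|R_{\pi\pi}\|^{1/2}\|x_\pi\|\le\tau(P)^{1/2}$. Hence $\sqrt{\lambda_1}\le\tau(P)$.

Let $v_\pi$ be a unit top eigenvector of $R_{\pi\pi}$, padded with zeros. Then $\tau(P)=\sum_\pi v_\pi^tRv_\pi$. Each term is at least $\sqrt{\lambda_n}$ and at most $\|Rv_\pi\|\le\|P_{\pi\pi}\|^{1/2}$. The $v_\pi$ are orthonormal, so Ky Fan's maximum principle gives the remaining bound. ∎

Up to the factor $\log(2m)$, then, (1) is never worse than the accelerated BCD bound. Measured in passes, it replaces the classical $\sqrt{\lambda_1/\lambda_n}$ by the average of $\sqrt{\lambda_j/\lambda_n}$ over $j\le m$.

Now suppose that we wish to move along a dense vector $u$ but can afford only one read. GBCD would take the block with the largest score. We instead draw $\pi$ with probability $\|u_\pi\|^2/\|u\|^2$ and form
$$
\frac{\|u\|^2}{\|u_\pi\|^2}\,\mathbb I_\pi^tu_\pi .
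$$
We call this a *greedy sample* of $u$. The sample of $u=0$ is $0$. It is the block form of the $\ell_2$ sampling estimator of Clarkson, Hazan and Woodruff (2012). Gower et al. (2021) study similar probabilities for projection methods.

**Lemma 2.** *Let $v$ be the average of $b$ independent greedy samples of $u$, and let $\xi=v-u$. Then $\mathbb E\xi=0$ and, for every $M\succeq0$,*
$$
\mathbb E\,\xi^tM\xi\le\frac{\|u\|^2}{b}\sum_\pi\|M_{\pi\pi}\| .
$$

*Proof.* Each sample has mean $u$. Its second moment in the form $M$ is $\|u\|^2\sum_{\pi:u_\pi\ne0}u_\pi^tM_{\pi\pi}u_\pi/\|u_\pi\|^2$. Averaging divides the variance by $b$. ∎

This bound holds for all $M$ at once. Fixed probabilities would have to be proportional to $\|M_{\pi\pi}\|$ to give it for every $u$. Adaptivity therefore lets us take $M$ close to a multiple of the unknown matrix $P^{1/2}$.

It remains to design an accelerated iteration in which a sampling error along an eigenvector has total effect about $\sqrt\lambda$, where $\lambda$ is the eigenvalue. Ordinary momentum lets such errors oscillate for too long. We therefore damp each frequency in proportion to that frequency.

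This is Bode's (1945) principle of a constant phase margin. Yarotsky (2025) uses a related idea to accelerate stochastic gradient descent on power law spectra. Damping by gradient differences (Alvarez et al. 2002) and the use of several momentum buffers (Lucas et al. 2019) are also known devices.

## 4. Damped Greedy Sampling (DGS) Method

The inputs are $\mu$, a number $\bar\tau\ge\tau(P)$ and a batch size $b$. Let $L$ be the least positive integer with $2^L\ge128Lm$. Then $L\ge11$ and $L=O(\log(2m))$. We require
$$
1\le b\le L\bar\tau/\sqrt{\lambda_1}.
$$
By Lemma 1, every $b\le L$ is allowed. Set
$$
h=\Big(\frac{b}{128L\bar\tau}\Big)^2,\qquad\theta=\frac{\sqrt{h\mu}}2,\qquad\rho=1-\theta,\qquad\gamma_\ell=2^{-\ell}.\tag{2}
$$

> **Algorithm 1. DGS method**
>
> **Input:** $x_0$, $\Pi$, $\mu$, $\bar\tau$, $b$ and the number of iterations $K$.
>
> **Initialization:** $g_0=Px_0-q$, and $g_{-1}=u_{-1}=w^1_{-1}=\dots=w^L_{-1}=0$.
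>
> **Main Procedure:** for $k=0,\dots,K-1$:
>
> 1. $w^\ell_k\leftarrow\rho(1-\gamma_\ell)\,w^\ell_{k-1}+g_k-\rho g_{k-1}$ for $\ell=1,\dots,L$.
> 2. $u_k\leftarrow\rho^2u_{k-1}+\rho h\big(g_k+\frac1L\sum_\ell w^\ell_k\big)$.
> 3. Let $v_k$ be the average of $b$ independent greedy samples of $u_k$.
> 4. Read the sampled blocks. Set $x_{k+1}\leftarrow x_k-v_k$ and $g_{k+1}\leftarrow g_k-Pv_k$.
>
> **Output:** the point $\bar x_K$ among $x_0,\dots,x_K$ with the least value of $f$.

Since $P\,\mathbb I_\pi^t=P_\pi^t$, Step 4 needs only the sampled blocks. They can be processed one at a time or in parallel. We always have $g_k=\nabla f(x_k)$, so $f(x_k)=\frac12x_k^t(g_k-q)$ costs $O(n)$ operations. Computing $g_0$ takes one pass, or none if $x_0=0$.

An iteration costs $O(n(bd+L))$ operations, which is $O(nd)$ per read when $b=L$. Main memory holds one block and $O(L)$ vectors. The method is therefore HDC in the range $d<\sqrt n$ used for GBCD.

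## 5. Performance Analysis of DGS Method

We write the iterates as linear responses to the sampling errors and bound these responses one eigenvalue at a time. We then close the loop by a mean square small gain argument, in the manner of Willems and Blankenship (1971).

By (2), every eigenvalue $a$ of $hP$ satisfies
$$
4\theta^2\le a\le2^{-14}.\tag{3}
$$
Fix such an $a$. Put $\sigma=\rho+\rho^{-1}-2=\theta^2/\rho$, so that $\sigma\le a/2$. Define
$$
F(z)=1+\frac1L\sum_{\ell=1}^L\frac{1-z}{1-(1-\gamma_\ell)z},\qquad\Delta(z)=(1-z)^2+z\,(aF(z)-\sigma).
$$
Since $\Delta(0)=1$, we can expand
$$
\frac1{\Delta(z)}=\sum_{k\ge0}c_kz^k,\qquad\frac{1-\rho z}{\Delta(z)}=\sum_{k\ge0}\alpha_k(a)z^k,\qquad\frac{\rho aF(z)}{\Delta(z)}=\sum_{k\ge0}\beta_k(a)z^k .
$$
Let $e_k=x_k-x_{\rm opt}$, $\eta_0=e_0$ and $\eta_{k+1}=u_k-v_k$.

**Lemma 3.** *For every $k$,*
$$
e_k=\sum_{j=0}^k\rho^{k-j}\alpha_{k-j}(hP)\,\eta_j,\qquad u_k=\sum_{j=0}^k\rho^{k-j}\beta_{k-j}(hP)\,\eta_j .
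$$

*Proof.* Project onto an eigenvector of $hP$ with eigenvalue $a$. Let $E$, $U$ and $H$ be the formal power series with coefficients $\rho^{-k}e_k$, $\rho^{-k}u_k$ and $\rho^{-k}\eta_k$. The relation $e_{k+1}=e_k-u_k+\eta_{k+1}$ and Steps 1 and 2 give
$$
(\rho-z)E=\rho H-zU,\qquad(1-\rho z)U=\rho aFE .
$$
Now $(\rho-z)(1-\rho z)=\rho\,[(1-z)^2-\sigma z]$. Solving gives $E=(1-\rho z)H/\Delta$ and $U=\rho aFH/\Delta$. ∎

On the unit circle, write $z=e^{i\phi}$ with $|\phi|\le\pi$, and put $t=|1-z|$. Then $2|\phi|/\pi\le t\le|\phi|$ and $\sin^2\phi=t^2(1-t^2/4)$. Also,
$$
\Delta(z)/z=aF(z)-t^2-\sigma .\tag{4}
$$
Define
$$
\psi(\phi)=\frac{2\sin^2\phi}{L}\sum_{\ell=1}^L\frac{\gamma_\ell}{\gamma_\ell^2+(1-\gamma_\ell)t^2}.
$$

**Lemma 4.** *On the closed unit disc, $\operatorname{Re}F\ge1$, $|F|\le7/3$ and $\Delta\neq0$. Moreover,*
$$
d\nu=\frac{a\,\psi(\phi)}{|\Delta(e^{i\phi})|^2}\,\frac{d\phi}{2\pi}
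$$
*is a probability measure, and $c_k=\int\frac{\sin((k+1)\phi)}{\sin\phi}\,d\nu$.*

*Proof.* For $0<\gamma\le1/2$, the Möbius map $(1-z)/(1-(1-\gamma)z)$ sends the closed unit disc onto the disc with diameter $[0,2/(2-\gamma)]\subset[0,4/3]$. This gives the bounds on $F$. The imaginary part of this map is
$$
-\gamma\operatorname{Im}z\,/\,|1-(1-\gamma)z|^2.\tag{5}
$$

For nonreal $z$ in the disc, the imaginary part of $\Delta(z)/z=z+z^{-1}-2-\sigma+aF(z)$ therefore has sign strictly opposite to that of $\operatorname{Im}z$. On $[0,1]$ we have $\Delta>0$ because $aF>\sigma$. On $[-1,0]$ we have $\Delta\ge1-7a/3>0$. So $\Delta$ has no zero in the closed disc.

It follows that $\Phi(z)=(1-z^2)/\Delta(z)$ is analytic there, with real coefficients and $\Phi(0)=1$. On the circle, $\Phi=-2i\sin\phi/(\Delta/z)$. Equations (4) and (5) give $\operatorname{Re}\Phi=a\psi/|\Delta|^2\ge0$. By the mean value property, $\nu$ has mass one.

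For $k\ge1$, the $k$th coefficient of $\Phi$ is $c_k-c_{k-2}=2\int\cos(k\phi)\,d\nu$, where $c_{-1}=0$ and $c_0=1$. The stated integrals satisfy the same recursion and initial values. ∎

The next lemma controls the response to the initial error.

**Lemma 5.** $\ \sum_k\rho^k\alpha_k(a)^2\le4/\theta\ $ *and* $\ \sum_k\rho^k\beta_k(a)^2\le17a/\theta$.

*Proof.* Summing the formula for $c_k$ gives $1/\Delta(z)=\int(1-2z\cos\phi+z^2)^{-1}d\nu$ for $-1<z<1$. Letting $z\to\pm1$ and using Fatou's lemma, we get
$$
\int\frac{d\nu}{t^2}\le\frac1{a-\sigma}\le\frac2a,\qquad\int\frac{d\nu}{4-t^2}\le\frac1{\Delta(-1)}\le\frac1{3.9}.
$$
Since $1/\sin^2\phi=1/t^2+1/(4-t^2)$, Jensen's inequality yields $c_k^2\le3/a$. In the same way,
$$
c_k-c_{k-1}=\int\frac{\cos((k+\frac12)\phi)}{\cos(\phi/2)}\,d\nu
$$
has square at most $4/3.9$. By (3), $|\alpha_k|=|c_k-c_{k-1}+\theta c_{k-1}|\le1.02+\sqrt3/2<2$. This proves the first claim.

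Parseval's identity on the circle $|z|=\sqrt\rho$ gives
$$
\sum_k\rho^k\beta_k^2\le(7a/3)^2\sum_k\rho^kc_k^2\le17a/\theta.\qquad∎
$$

The square root enters through the response to the sampling errors. Put
$$
M(a)=32L\big(\sqrt a+2^{-L}\big).
$$

**Lemma 6.** $\ a\sum_k\alpha_k(a)^2\le M(a)\ $ *and* $\ \sum_k\beta_k(a)^2\le M(a)$.

*Proof.* By Parseval's identity, the two sums are the means over the unit circle of $a|1-\rho z|^2/|\Delta|^2$ and $|\rho aF|^2/|\Delta|^2$. We have $|1-\rho z|^2=\theta^2+\rho t^2\le a/4+t^2$. Both numerators are therefore at most $6.25a^2$ when $t^2\le6a$, and at most $2at^2$ otherwise. We split the circle into three parts.

*(i) The part $t^2<a/4$.* Here (4) gives $|\Delta|\ge a/4$. This part has normalized length at most $\sqrt a/4$. Hence
$$
\int_{\rm(i)}\frac{a^2}{|\Delta|^2}\frac{d\phi}{2\pi}\le4\sqrt a .
$$

*(ii) The part $a/4\le t^2\le6a$.* By (3), $t<1/2$ and $\sin^2\phi\ge0.99t^2$. Let $\gamma$ be the smallest $\gamma_\ell$ that is at least $t$. Then $\gamma\le\max\{2t,2^{-L}\}$. Keeping only this term of $\psi$ gives $\psi\ge0.99t^2/(L\gamma)$. Therefore $a/\psi\le4.05L(\sqrt a+2^{-L})$, and Lemma 4 gives
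$$
\int_{\rm(ii)}\frac{a^2}{|\Delta|^2}\frac{d\phi}{2\pi}=\int_{\rm(ii)}\frac a\psi\,d\nu\le4.05L\big(\sqrt a+2^{-L}\big).
$$

*(iii) The part $t^2>6a$.* Here (4) gives $|\Delta|\ge t^2/2$. Hence
$$
\int_{\rm(iii)}\frac{2at^2}{|\Delta|^2}\frac{d\phi}{2\pi}\le\frac{8a}{\pi}\int_{\sqrt{6a}}^\infty\frac{\pi^2}{4\phi^2}\,d\phi\le3\sqrt a .
$$

Each sum is thus at most $28\sqrt a+25.4L(\sqrt a+2^{-L})$. This is at most $M(a)$ because $L\ge11$. ∎

We can now prove the main result.

**Theorem 1.** *For every positive definite $P$ and every partition $\Pi$, the output of Algorithm 1 satisfies*
$$
\mathbb E\|\bar x_K-x_{\rm opt}\|_P^2\le23\Big(1-\frac{b\sqrt\mu}{256L\bar\tau}\Big)^{K}\|x_0-x_{\rm opt}\|_P^2 .
$$

*Proof.* Let $M=M(hP)=32L(\sqrt h\,P^{1/2}+2^{-L}\mathbb I)$. The choices of $h$ and $L$ give
$$
\sum_\pi\|M_{\pi\pi}\|\le32L\big(\sqrt h\,\bar\tau+m2^{-L}\big)\le\frac b4+\frac14\le\frac b2 .
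$$
By Lemma 2 and induction, $\eta_1,\eta_2,\dots$ are square integrable martingale differences, and
$$
\mathbb E\,\eta_{k+1}^tM\eta_{k+1}\le\tfrac12\,\mathbb E\|u_k\|^2 .\tag{6}
$$
Define
$$
C=\frac h\theta\|e_0\|_P^2,\qquad V=\sum_{k=0}^K\rho^{-k}\,\mathbb E\|u_k\|^2,\qquad Z=\sum_{j=1}^K\rho^{-j}\,\mathbb E\,\eta_j^tM\eta_j ,
$$
where $u_K$ is given by Step 2. As $\theta\le2^{-8}$, (6) gives $Z\le V/(2\rho)\le0.51V$.

Square the two expansions in Lemma 3 and take expectations. The cross terms vanish. In the weighted sum over $k$, the term containing $\eta_j$ has weight $\rho^{-k}\rho^{2(k-j)}=\rho^{-j}\rho^{k-j}$. Using Lemma 5 for $j=0$ and Lemma 6 for $j\ge1$, we obtain
$$
V\le17C+Z,\qquad h\sum_{k=0}^K\rho^{-k}\,\mathbb E\|e_k\|_P^2\le4C+Z .
$$
The first inequality and $Z\le0.51V$ give $Z\le18C$. The second then gives
$$
\sum_{k=0}^K\rho^{-k}\,\mathbb E\|e_k\|_P^2\le\frac{22}\theta\|e_0\|_P^2 .
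$$

Let $X=\mathbb E\|\bar x_K-x_{\rm opt}\|_P^2$. It is at most each $\mathbb E\|e_k\|_P^2$. The weights $\rho^{-k}$ sum to at least $(\rho^{-K}-1)/\theta$. Hence $(\rho^{-K}-1)X\le22\|e_0\|_P^2$. Adding $X\le\|e_0\|_P^2$ completes the proof. ∎

**Corollary 1.** *Without knowledge of $\tau(P)$, a relative mean square error of at most $\epsilon^2$ is reached within the number of reads in (1).*

*Proof.* Take $b=L$. Run Algorithm 1 with $\bar\tau=2^jm\sqrt\mu$ for $j=0,1,\dots$, using $\lceil\theta^{-1}\log(23/\epsilon^2)\rceil$ iterations each time. Retain the best point seen. By Lemma 1, the first guess that reaches $\tau(P)$ is at most $2\tau(P)$. The costs up to that run form a geometric series. ∎

The method can also be applied to $B^{-1/2}PB^{-1/2}$. This uses the diagonal block factorizations that GBCD already needs. For that matrix, $\tau\le m$ and the least eigenvalue is $\lambda_{\min}(PB^{-1})$. The GBCD bound $m/\lambda_{\min}(PB^{-1})$ then becomes $O(\tau\log(2m))/\sqrt{\lambda_{\min}(PB^{-1})}$.

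## 6. Strategies for Large Eigenvalues

A few very large eigenvalues can dominate $\tau(P)$. This section shows how additional main memory removes them.

### 6.1. Forward Selection

Bo and Sminchisescu (2008) build a new block greedily in each iteration. Thoppe et al. left this approach out of their comparison because no rate was available. We give one for its orthogonal matching pursuit form, with all rows as candidates.

An iteration starts from the empty set and repeats the following $d$ times. It adds an index with the largest $|\nabla_if|$ at the current point. It then minimizes $f$ over all coordinates chosen so far. The proof below uses products of pivots, as in the analysis of greedy kernel interpolation by Wenzel, Santin and Haasdonk (2023).

**Proposition 1.** *One iteration multiplies $\|x-x_{\rm opt}\|_P^2$ by at most*
$$
\exp\Big(-\frac dn\cdot\frac{\lambda_n}{(\lambda_1\cdots\lambda_d)^{1/d}}\Big).
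$$

*Proof.* We may assume that the gradient $g$ never vanishes. The $j$th selection lowers the squared error by $\|g\|_\infty^2/p_j$, where $p_j$ is the Cholesky pivot of the new index. We have $\|g\|_\infty^2\ge\lambda_n\|x-x_{\rm opt}\|_P^2/n$. The total factor is thus at most $\exp(-\frac{\lambda_n}n\sum_jp_j^{-1})$.

The product of the pivots is a principal minor of $P$. By interlacing, it is at most $\lambda_1\cdots\lambda_d$. The arithmetic-geometric mean inequality finishes the proof. ∎

For $d\ge k(1+\log(\lambda_1/\lambda_{k+1}))$, this deterministic rule reads $O(n\lambda_{k+1}/\lambda_n)$ rows per digit. A stronger bound results from selecting rows once and then running DGS.

### 6.2. Pinned Rows

Randomly pivoted Cholesky selects each row with probability proportional to the diagonal of the current Schur complement. Chen et al. (2025) prove that its Schur complement $S$ satisfies $\mathbb E\operatorname{Tr}S\le2\sum_{j>l}\lambda_j$ once the number of steps is at least $l+l\log(\operatorname{Tr}P/\sum_{j>l}\lambda_j)$.

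**Theorem 2.** *Let $1\le k<n/2$, and suppose that $O(k\log(n\lambda_1/\mu))$ rows can be kept in main memory. For every partition, an $\epsilon$-close solution is then found with probability at least $1/2$ within*
$$
O\Big(\sum_{j>k}\sqrt{\lambda_j/\mu}\ \log(2m)\log\frac2\epsilon\Big)
$$
*reads.*

*Proof.* Apply the cited result with $l=2k$, and keep the $r\le n$ selected rows in memory. Minimizing over their coordinates leaves a UQP with matrix $S$. Its errors in $\|\cdot\|_S$ equal the corresponding errors in $\|\cdot\|_P$. Multiplying $S$ by a vector supported on one block takes one read and $O(n(d+r))$ operations.

Since $S^{-1}$ is a principal submatrix of $P^{-1}$, we have $S\succeq\mu\mathbb I$. Padded with zeros, $S\preceq P$, so $\lambda_j(S)\le\lambda_j$.

Put $X=\sum_{k<j\le2k}\sqrt{\lambda_j}$ and $Y=\sum_{j>2k}\sqrt{\lambda_j}$. Then $k\sum_{j>2k}\lambda_j\le XY$. Applying the Cauchy–Schwarz inequality to the top $2k$ eigenvalues of $S$ gives
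$$
\mathbb E\,\tau(S)\le\mathbb E\operatorname{Tr}S^{1/2}\le\sqrt{2k\,\mathbb E\operatorname{Tr}S}+Y\le2\sqrt{XY}+Y\le2(X+Y).
$$
Hence $\tau(S)\le8(X+Y)$ with probability at least $3/4$. Now apply Corollary 1 to $S$ with accuracy $\epsilon/2$, followed by Markov's inequality.

Fetching the diagonal and the pinned rows takes at most $2n$ reads. The stated bound absorbs these because $k<n/2$. ∎

By the Cauchy–Schwarz inequality, the sum in Theorem 2 with $\mu=\lambda_n$ never exceeds the accelerated block entry of Table 1. That entry in turn never exceeds the one for volume sampling.

## 7. Kaczmarz Implementation

Kaczmarz methods are coordinate methods for the matrix $AA^t$. As Thoppe et al. observe, one row no longer suffices to update the gradient in this case. We therefore sample the gradient instead of the step, and we learn the probabilities.

Let $Q\succeq\mu\mathbb I$ be $N\times N$. Suppose that we know numbers $\omega_i\ge(Q^{1/2})_{ii}$. Use the parameters (2) with $m=N$, $b=1$ and $\bar\tau=\sum_i\omega_i$. With $g_k=Qx_k-q$, iteration $k$ is as follows.

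1. Draw $i$ with probability $p_i=\omega_i/(2\bar\tau)+1/(2N)$.
2. Let $\hat g_k$ have $i$th entry $(g_k)_i/p_i$ and zeros elsewhere.
3. Perform Steps 1 and 2 of Algorithm 1 with $\hat g$ in place of $g$, and set $x_{k+1}=x_k-u_k$.

**Lemma 7.** *This iteration satisfies $\mathbb E\|g_K\|^2\le9\theta^{-1}\rho^K\|g_0\|^2$.*

*Proof.* Put $\xi_k=\hat g_k-g_k$ and $M=M(hQ)$. Then $M_{ii}\le\omega_i/(4\bar\tau)+1/(4N)=p_i/2$. So the $\xi_k$ are martingale differences with $\mathbb E\,\xi_k^tM\xi_k\le\frac12\mathbb E\|g_k\|^2$.

Define power series as in Lemma 3. They now satisfy $(\rho-z)E=\rho e_0-zU$ and $(1-\rho z)U=\rho hF\,(QE+\Xi)$. Solving for $QE$ gives
$$
g_k=\rho^k\alpha_k(hQ)\,g_0-\sum_{j=1}^k\rho^{k-j}\beta_{k-j}(hQ)\,\xi_{j-1}.
$$
Let $V=\sum_{k\le K}\rho^{-k}\mathbb E\|g_k\|^2$. Lemmas 5 and 6 give $V\le4\|g_0\|^2/\theta+0.51V$. Hence $V\le9\|g_0\|^2/\theta$. ∎

**Theorem 3.** *Let $A\in\mathbb R^{N\times n}$ have at most $s$ nonzeros per row, and let $A^tA\succeq\mu\mathbb I$ for a known $\mu>0$. Let $y_{\rm opt}$ minimize $\|Ay-q\|$. With probability at least $1-\delta$, one can find $y$ with $\|A(y-y_{\rm opt})\|\le\epsilon\|Ay_{\rm opt}\|$ using*
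$$
\tilde O\big(N+\|A\|_*/\sqrt\mu\big)
$$
*row reads, $\tilde O(s)$ operations per read, and $\tilde O(N)$ words of memory. Here $\tilde O$ hides powers of logarithms of $N$, $\|A\|_F^2/\mu$, $1/\epsilon$ and $1/\delta$.*

*Proof.* Put $G=AA^t$ and $\mu_j=4^j\mu$. Let $J\ge0$ be least with $\mu_J\ge\|A\|_F^2$. We construct solvers for $Q_j=G+\mu_j\mathbb I$ in the order $j=J,\dots,0$.

*Cost of an iteration.* Along with $x$, $u$, the $w^\ell$ and the previous $\hat g$, store their images under $A^t$. One row of $A$ then gives the required entry of $Q_jx$. Each iteration applies the same linear map of order $O(L)$ at every coordinate, and adds a correction at no more than $s+1$ coordinates. We bring a coordinate up to date only when it is accessed, using repeated squares of this map. An iteration then costs $\tilde O(s)$.

*Weights.* Define
$$
W_j(\lambda)=\sqrt{\mu_j}+\sum_{l=j+1}^J\sqrt{\mu_l}\Big(\frac\lambda{\lambda+\mu_l}\Big)^2 .
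$$
We claim that, for $0\le\lambda\le\mu_J$,
$$
\tfrac19\sqrt{\lambda+\mu_j}\le W_j(\lambda)\le\sqrt{\mu_j}+4\sqrt\lambda .\tag{7}
$$
If $\lambda\le4\mu_j$, the first term of $W_j$ proves the lower bound. Otherwise there is a term with $\mu_l\le\lambda<4\mu_l$. That term is at least $\sqrt{\mu_l}/4$, while $\lambda+\mu_j\le5\mu_l$. For the upper bound, the terms with $\mu_l\le\lambda$ sum to at most $2\sqrt\lambda$, and the others to at most $\frac87\sqrt\lambda$. This proves (7).

Let $R_l=GQ_l^{-1}=\mathbb I-\mu_lQ_l^{-1}$. For a standard Gaussian vector $\zeta$, the entry $(R_l\zeta)_i$ is centered Gaussian with variance $(R_l^2)_{ii}$. Once a solver for $Q_l$ is available, apply it to $O(\log(2N(J+1)/\delta))$ such vectors, with inverse polynomial accuracy. By the chi-square tail bound, the empirical second moments $r_{li}$ satisfy
$$
\tfrac12(R_l^2)_{ii}-4^{-l}\le r_{li}\le2(R_l^2)_{ii}+4^{-l}
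$$
for all $i$, except with probability $\delta/(2J+2)$. At level $j$, take
$$
\omega_i=9\Big(\sqrt{\mu_j}+2\sum_{l>j}\sqrt{\mu_l}\,(r_{li}+4^{-l})\Big).
$$
This uses only solvers already built. Moreover, $9W_j(G)_{ii}\le\omega_i\le45W_j(G)_{ii}$. By (7),
$$
\omega_i\ge(Q_j^{1/2})_{ii},\qquad\sum_i\omega_i\le45\big(N\sqrt{\mu_j}+4\|A\|_*\big).
$$
Apply Lemma 7 with $\mu_j$ in place of $\mu$, and then Markov's inequality. This solves systems in $Q_j$ in $\tilde O(N+\|A\|_*/\sqrt{\mu_j})$ iterations, with inverse polynomial error and failure probability.

*The least squares problem.* The solver for $Q_0$ lets us apply
$$
(A^tA+\mu\mathbb I)^{-1}=\mu^{-1}(\mathbb I-A^tQ_0^{-1}A).
$$
Starting from $y=0$, iterate $y\leftarrow y+(A^tA+\mu\mathbb I)^{-1}A^t(q-Ay)$. An exact step multiplies the error by $\mu(A^tA+\mu\mathbb I)^{-1}$, so it at least halves $\|A(y-y_{\rm opt})\|$. With inverse polynomial relative accuracy in the inner solve, the factor is at most $3/4$. Hence $O(\log(2/\epsilon))$ steps suffice. The total number of solves is polylogarithmic, and a union bound completes the proof. ∎

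Since $\|A\|_*\le\sqrt n\,\|A\|_F$, this improves the bound of Agarwal et al. (2020) up to logarithmic factors. For a square system with singular values $n/j$, the number of row operations falls from $\tilde O(n^{3/2})$ to $\tilde O(n)$.

## 8. Conclusion

The rate of accelerated coordinate descent is not the limit for methods that read a fixed partition one block at a time. Greedy sampling with damping on $O(\log m)$ scales replaces $\|P_{\pi\pi}\|^{1/2}$ by $\|(P^{1/2})_{\pi\pi}\|$, at the price of one logarithmic factor. For single rows, the resulting bound depends only on the spectrum.

We have not optimized the constants, analysed rounding errors or run experiments. We also do not claim that (1) is optimal for each individual matrix. It remains open whether the logarithmic factor is needed, and whether a deterministic greedy rule can attain the same bound.
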